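# When Small Worst-Case Sensor Noise Leaves No Parameter Error: A Supervisory Multi-Observer Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known guarantees for supervisory observers bound the parameter error by a sampling term, a process noise term and a sensor noise term. We ask whether the last term is necessary when the sensor noise is additive, bounded and otherwise arbitrary. For smooth discrete-time plants with bounded solutions and a robust state observer, we give conditions under which it is not. The input must be able to bring the plant to rest, to reveal the parameter independently of the state coordinates, and to amplify state differences exponentially. A supervisor that chooses a bounded input and runs a bounded number of model copies then achieves parameter error $Ce^{-c\sqrt k}+C\|v\|$ at time $k$, where $v$ is the process noise. This holds for every sensor noise below a plant-dependent level. For single-input Lur'e plants with a smooth saturation and a stable linear part, under nondegeneracy and identifiability conditions, the deciding quantity is the joint spectral radius of the two extreme linearizations. If it is below one for some parameter, every estimator has a worst-case error at least proportional to the (small) sensor noise level. If it exceeds one for all parameters and the input range is large enough, small sensor noise causes no asymptotic parameter error.

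## I. Introduction

The accuracy with which the parameters of a model can be estimated is usually thought to be limited by the accuracy of the sensors. Supervisory observers are a case in point. They run a bank of state observers, one per parameter sample, and select the one whose output best matches the measurements [2], [3]. For noisy discrete-time nonlinear systems, Meijer et al. [1] give bounds of the form

$$|\hat p_k-p|\le \nu+\upsilon(\|v\|)+\omega(\|w\|)\qquad\text{for large }k,\tag{1}$$

where $v$ is the process noise, $w$ is the sensor noise and $\upsilon,\omega\in\mathcal K_\infty$. More observers reduce $\nu$ but leave the other two terms unchanged.

Worst-case identification theory suggests that $\omega$ is unavoidable. For rich classes of stable linear systems and of fading memory systems, the optimal asymptotic error is of the order of the noise bound [4], [5]. Convergence to the true parameter is normally obtained by restricting the noise. It may be random [6], repeatedly approach a known tight bound [7], or be independent of a randomized input [8]. None of this covers noise chosen with knowledge of the plant and the input.

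In this paper we ask for which plants $\omega$ can be removed from (1) when nothing but the amplitude of $w$ is restricted. We make two contributions.

1. Under the assumptions of Section II, we construct a supervisory observer whose parameter error bound has no sensor noise term, provided that $\|w\|\le\delta^\star$. The supervisor chooses the input. The level $\delta^\star>0$, the input bound and the size of the bank are independent of the accuracy reached. Without process noise, the estimate converges to $p$.
2. For a class of saturated Lur'e plants, of the form used in the case study of [1], we find the threshold between the two behaviors. With a sufficiently large input range, the term is removable when a joint spectral radius exceeds one on the whole parameter set. It is unavoidable when that radius is below one somewhere.

The idea is to let the plant amplify a parameter mismatch before the sensor corrupts it. That sensitive dynamics can help estimation is known for chaotic systems [9]. In particular, [10] estimates parameter mismatches from desynchronization bursts near unstable periodic orbits. We are not aware of an earlier worst-case guarantee of the above kind, or of the threshold. We take the sampling and zooming architecture from [1], [2], and our lower bound uses the standard two-plant argument [4].

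Section II states the problem. Sections III and IV treat static and dynamic sampling, Section V treats Lur'e plants, and Section VI concludes. The Appendix contains the proofs.

**Notation.** The Euclidean norm and its induced norm are written $|\cdot|$, and $\|v\|=\sup_k|v_k|$. The closed ball with center $x$ and radius $r$ is $\mathbb B(x,r)$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. A *word* is a finite input sequence. Unindexed $c,C>0$ may change from line to line. They depend only on the data in the assumptions and, for dynamic sampling, on the zooming factor.

## II. Problem definition

Consider

$$x_{k+1}=f(x_k,p,u_k,v_k),\qquad y_k=h(x_k,p)+w_k,\tag{2}$$

where $x_k\in\mathbb R^n$, $f$ is $C^2$ and $h$ is locally Lipschitz. The unknown constant $p$ lies in a known compact set $\mathbb P\subset\mathbb R^{n_p}$ of diameter $D>0$.

**Assumption 1 (boundedness).** The input takes values in a compact set $\mathbb U$. Moreover, $|x_0|\le\Delta_x$, $\|v\|\le\Delta_v$ and $\|w\|\le\Delta_w$, where $\Delta_w>0$. All resulting solutions stay in a closed ball $\mathbb X$.

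By a solution of (2) we always mean one of these.

**Assumption 2 (state observer).** There are $\hat f$, $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ with the following property. Along every solution, and for all $q\in\mathbb P$, $l\in\mathbb N$ and $\hat x_l\in\mathbb X$, the observer $\hat x_{k+1}=\hat f(\hat x_k,q,u_k,y_k)$ satisfies

$$|\hat x_k-x_k|\le\beta(|\hat x_l-x_l|,k-l)+\gamma(|q-p|+\|v\|+\|w\|),\qquad k\ge l.\tag{3}$$

This is the property provided by [1, Lemma 1]. The next three assumptions replace the persistence of excitation condition of [1]. They describe what the input can do and share a constant $K\ge1$.

**Assumption 3 (rest).** There are $u^\circ\in\mathbb U$, $\sigma\in(0,1)$ and a Lipschitz map $x^\circ:\mathbb P\to\mathbb B(0,\Delta_x)$ such that every solution with $u_l=\dots=u_{k-1}=u^\circ$ satisfies
$$|x_k-x^\circ(p)|\le K(\sigma^{k-l}+\|v\|).$$

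Let $\xi_k(q,\mathbf u)$ be the noise-free solution with parameter $q$, initial state $x^\circ(q)$ and input $\mathbf u$. Its output is $\eta_k(q,\mathbf u)=h(\xi_k(q,\mathbf u),q)$.

**Assumption 4 (identifiability).** There are $L\ge1$ and $\mathbb W\subseteq\mathbb U^L$ such that, for all $q,q'\in\mathbb P$ and $0<r\le|q-q'|/K$, some $\mathbf u,\mathbf u'\in\mathbb W$ satisfy
$$\xi_L(q',\mathbf u)=\xi_L(q',\mathbf u'),\qquad|\xi_L(q,\mathbf u)-\xi_L(q,\mathbf u')|=r.$$

Thus two models disagree about which words lead to the same state. In the language of realization theory [11], this rules out that they differ only by a change of state coordinates.

**Assumption 5 (amplification).** There is $\rho_0>1$ with the following property. For all $q\in\mathbb P$, $\mathbf u\in\mathbb W$ and unit vectors $e$, there are $\rho\in[\rho_0,K]$ and an infinite continuation of $\mathbf u$ in $\mathbb U$ such that
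$$|\Phi_{k,l}|\le K\rho^{k-l},\qquad|\Phi_{k,0}e|\ge\rho^k/K,\qquad k\ge l\ge0.$$
Here $\Phi_{k,l}=J_{k-1}\cdots J_l$ and $J_k=D_xf(\xi_{L+k}(q,\mathbf u),q,u_{L+k},0)$.

Section V derives all five assumptions from algebraic conditions for a class of Lur'e plants.

A *scheme* chooses $u_k\in\mathbb U$ and $\hat p_k$ as functions of the measurements received so far. The error that sensor noise alone forces on every scheme is

$$E(\delta)=\inf_{\text{schemes}}\ \sup_{p,\ x_0,\ \|w\|\le\delta,\ v=0}\ \limsup_{k\to\infty}|\hat p_k-p|.$$

We want to know when $E(\delta)=0$ for some $\delta>0$, and to achieve this robustly with respect to $v$.

## III. Supervisory observer: static sampling policy

Fix a margin $\nu\in(0,D]$ and samples $\hat p_1,\dots,\hat p_N\in\mathbb P$.

### A. Multi-observer

The bank consists of the model copies

$$\hat x_{i,k+1}=f(\hat x_{i,k},\hat p_i,u_k,0),\qquad\hat y_{i,k}=h(\hat x_{i,k},\hat p_i).\tag{4}$$

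They have no output injection, so sensor noise never enters their dynamics. They are compared using the words from the next lemma.

**Lemma 1.** *Under Assumptions 1–5, there are $\delta^\star\in(0,\Delta_w]$ and $c_0\in(0,1]$ with the following property. For all $q,q'\in\mathbb P$ with $d=|q-q'|>0$, there is a test word $\mathbf u$ of length $T\le C(1+\log(D/d))$ such that:*

*(a) $|\eta_k(q,\mathbf u)-\eta_k(q',\mathbf u)|>4\delta^\star$ for some $k\le T$.*

*(b) If $\mathbf u$ is applied to (2) from time $l$, and $\bar q\in\{q,q'\}$ satisfies*
$$|x_l-x^\circ(\bar q)|+|p-\bar q|+\|v\|\le c_0d,$$
*then $|h(x_{l+k},p)-\eta_k(\bar q,\mathbf u)|\le\delta^\star$ for $0\le k\le T$.*

The separation in (a) does not shrink with $d$. Closer parameters only take longer to separate. By (b), the test tolerates perturbations proportional to $d$.

### B. Supervisor

Set $c_1=c_0/(6K+4)$, with $K$ enlarged if necessary to be a Lipschitz constant of $x^\circ$. Let $T^\circ$ be the least positive integer with $\sigma^{T^\circ}\le c_1\nu$, and initialize the monitoring signals $\mu_i$ at zero. For each pair $\{i,j\}$ with $|\hat p_i-\hat p_j|>\nu/2$ in turn, the supervisor does the following.

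1. It applies $u^\circ$ for $T^\circ$ steps.
2. It sets the states of copies $i$ and $j$ to $x^\circ(\hat p_i)$ and $x^\circ(\hat p_j)$.
3. It applies the test word for $\hat p_i,\hat p_j$. At each of the $T+1$ instants of the test it updates $\mu_i\leftarrow\max\{\mu_i,|\hat y_{i,k}-y_k|\}$, and likewise $\mu_j$.

The experiment ends with $T^\circ$ further steps of $u^\circ$. The supervisor then selects $\pi\in\arg\min_i\mu_i$.

### C. Convergence guarantees

**Theorem 1.** *Let Assumptions 1–5 hold. The experiment, started at any time, takes at most $CN^2(1+\log(D/\nu))$ steps. If*
$$\min_i|\hat p_i-p|\le c_1\nu,\qquad\|v\|\le c_1\nu,\qquad\|w\|\le\delta^\star,$$
*then $|\hat p_\pi-p|\le\nu$.*

A smaller margin thus requires finer sampling and less process noise, but not a better sensor.

## IV. Supervisory observer: dynamic sampling policy

### A. Dynamic sampling policy

Choose a zooming factor $\alpha\in(0,1)$ and any $\hat p^0\in\mathbb P$. Put $\Delta_m=\alpha^mD$ and $k_0=0$. Stage $m$ starts at time $k_m$ and works on
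$$\mathbb P_m=\mathbb P\cap\mathbb B(\hat p^m,\Delta_m).$$
Its samples form a maximal subset of $\mathbb P_m$ with mutual distances greater than $c_1\Delta_{m+1}$. A volume comparison bounds their number by
$$N^\star=\big(1+2/(c_1\alpha)\big)^{n_p}.$$
The stage runs the experiment of Section III with $\nu=\Delta_{m+1}$. It ends at time $k_{m+1}$, and the selected sample becomes $\hat p^{m+1}$.

For $k_m\le k<k_{m+1}$, the parameter estimate is $\hat p_k=\hat p^m$. The state estimate comes from one observer as in Assumption 2, run with $q=\hat p^m$. Its state is projected onto $\mathbb X$ at each $k_m$.

Unlike in [1], the radii are not inflated by noise terms. The design uses the model and the constants in the assumptions, but not the actual values of $\|v\|$ and $\|w\|$.

### B. Convergence guarantees

**Theorem 2.** *Let Assumptions 1–5 hold. There are $c,C>0$ and $\bar\gamma\in\mathcal K_\infty$ such that, for every solution with $\|w\|\le\delta^\star$, the dynamic sampling policy uses at most $N^\star$ copies and achieves*

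$$|\hat p_k-p|\le Ce^{-c\sqrt k}+C\|v\|\qquad\text{for all }k\in\mathbb N,\tag{5}$$

$$\limsup_{k\to\infty}|\hat x_k-x_k|\le\bar\gamma(\|v\|+\|w\|).\tag{6}$$

*In particular, $E(\delta^\star)=0$.*

**Remark 1.** For $v=0$, the data determine $p$ even without tailored inputs. Let the inputs be independent and identically distributed with support $\mathbb U$. Almost surely, they contain arbitrarily good approximations of every word. For $q\ne q'$, consider a long rest followed by their test word. By Lemma 1 and continuity, a good enough approximation of this word separates the two plants' noise-free outputs by more than $2\delta^\star$, whatever their initial states. Hence no infinite data record is compatible with two parameters and $\|w\|\le\delta^\star$, even if $w$ depends on the entire input.

## V. Case study

Consider the Lur'e plants

$$x_{k+1}=A(p)x_k+G(p)\phi(Hx_k)+B(p)(u_k+v_k),\qquad y_k=Hx_k+w_k,\tag{7}$$

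with scalar input and output, and $\mathbb U=[-\Delta_u,\Delta_u]$. The set $\mathbb P$ is convex, and $A,B,G$ are $C^2$ in $p$. The known function $\phi$ is a smooth saturation: it is $C^2$, nondecreasing and nonconstant, and it is constant on $(-\infty,-1]$ and on $[1,\infty)$. Put $\ell=\max\phi'$.

**Assumption 6.** The following hold on $\mathbb P$.

- (a) $A$ is Schur, and $A+sGH$ is invertible for all $s\in[0,\ell]$.
- (b) $(A,B)$ and $(A,G)$ are controllable, and $(A,H)$ is observable.
- (c) $W(\zeta)=H(\zeta I-A)^{-1}B$ has no zeros on the unit circle, and its relative degree $\tau$ does not depend on $p$.
- (d) The map $p\mapsto(HA^jB,HA^jG)_{0\le j<2n}$ is injective with a Lipschitz inverse.

Injectivity in (d) is necessary for identification even without noise. Define the joint spectral radius

$$\varrho(p)=\lim_{k\to\infty}\max\big\{|M_k\cdots M_1|^{1/k}:M_j\in\{A,\ A+\ell GH\}\big\}.$$

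**Theorem 3.** *Let (7) satisfy Assumption 6, and fix $\Delta_v\ge0$ and $\Delta_w>0$.*

*(i) Suppose $\varrho(p)<1$ for some $p\in\mathbb P$. Then, for all $\Delta_u$ and $\Delta_x$, there is $c>0$ such that $E(\delta)\ge c\delta$ for all sufficiently small $\delta$.*

*(ii) Suppose $\varrho(p)>1$ for all $p\in\mathbb P$. Then Assumptions 1–5 hold for all sufficiently large $\Delta_u$ and $\Delta_x$. Hence Theorems 1 and 2 apply, and $E(\delta)=0$ for $\delta\le\delta^\star$.*

As an example, let $\ell=1$, let $\mathbb P\subset(0,1)^2$, and consider

$$z_{k+1}=-p_1z_{k-1}+p_2\big(2\phi(z_k)-z_k\big)+u_k+v_k,\qquad y_k=z_k+w_k.$$

With $x_k=(z_k,z_{k-1})$ we have $B=H^\top=(1,0)^\top$, $G=2p_2B$ and

$$A+sGH=\begin{bmatrix}(2s-1)p_2&-p_1\\1&0\end{bmatrix}.$$

These matrices are Schur and invertible for all $s\in[0,1]$. The rest of Assumption 6 follows from $W(\zeta)=\zeta/(\zeta^2+p_2\zeta+p_1)$, $HAB=-p_2$ and $HA^2B=p_2^2-p_1$.

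If $p_1+p_2<1$, every switched linearization obeys $|e_{k+1}|\le p_2|e_k|+p_1|e_{k-1}|$, so $\varrho(p)<1$. If $p_1+p_2>1$, the characteristic polynomial of $(A+GH)A$ takes the value $(1-p_1)^2-p_2^2<0$ at $-1$. This product then has an eigenvalue below $-1$, so $\varrho(p)>1$.

The threshold is therefore the line $p_1+p_2=1$. Every frozen linearization is stable on both sides of it. Above the line, the input creates amplification by switching between slopes.

The example also shows that the term $C\|v\|$ in (5) has the right order. The plant with parameter $q$ and no process noise coincides with the plant with parameter $p$ and a process noise of size at most $C|q-p|$.

## VI. Conclusions

Under Assumptions 1–5, a supervisor that controls the input removes small worst-case sensor noise from the parameter error. For the Lur'e plants of Section V, the transition occurs at joint spectral radius one.

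The tolerated level $\delta^\star$ may be small, and we have not optimized it or the input amplitude. We leave open the boundary case $\min_{\mathbb P}\varrho=1$, and whether $\sqrt k$ in (5) can be replaced by $k$.

## Appendix

Assumptions 3–5 remain true when $K$ is enlarged. We therefore take $K$ to be a Lipschitz constant of $f$, $D_xf$, $h$ and $x^\circ$ on the relevant compact sets. Put

$$\lambda=\frac1{\rho_0-1},\qquad C_1=2K(1+K\lambda),\qquad\theta_1=\frac{\log2}{2K^2C_1\lambda}.$$

We first need a perturbation estimate. Fix $q$, $\rho$ and a continued word $\mathbf u$ as in Assumption 5. Let $\bar x_k=\xi_{L+k}(q,\mathbf u)$ and $S\in\mathbb N$. Consider a solution segment $x_0,\dots,x_S\in\mathbb X$ with the same inputs as $\bar x$, parameter $p$ and process noise $v$. Call it a *neighbor* of $\bar x$ if

$$\big(|x_0-\bar x_0|+|p-q|+\|v\|\big)\rho^S\le\theta_1.\tag{8}$$

**Lemma 2.** *Any two neighbors $(x,p,v)$ and $(x',p',v')$ satisfy*
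$$|x_k-x'_k|\le C_1\big(|x_0-x'_0|+|p-p'|+\|v-v'\|\big)\rho^k,\qquad0\le k\le S.$$

*Proof of Lemma 2.* Put $e_k=x_k-x'_k$, $b=|p-p'|+\|v-v'\|$ and
$$m_k=\max\{|x_k-\bar x_k|,|x'_k-\bar x_k|\}+|p-q|+\|v\|.$$
Then $e_{k+1}=J_ke_k+g_k$ with $|g_k|\le Km_k|e_k|+Kb$. Variation of constants gives
$$\rho^{-k}|e_k|\le K|e_0|+K^2\lambda b+K^2\sum_{j<k}m_j\rho^{-j}|e_j|.$$
By the discrete Gronwall inequality,
$$\rho^{-k}|e_k|\le\tfrac12C_1(|e_0|+b)\exp\Big(K^2\sum_{j<k}m_j\Big).$$
Hence the claim holds at time $k$ whenever $m_j\le2C_1\theta_1\rho^{j-S}$ for all $j<k$, since the exponential is then at most $2$.

Take first $(x',p',v')=(\bar x,q,0)$. Induction on $k$ and (8) give $|x_k-\bar x_k|\le C_1\theta_1\rho^{k-S}$ for every neighbor. Together with (8), this gives the required bound on $m_j$ for any two neighbors. ∎

*Proof of Lemma 1.* Choose $C_0\ge1$ such that, over $L$ steps with the same input, any two solution segments differ by at most $C_0(|x_0-x'_0|+|p-p'|+\|v-v'\|)$. Set
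$$C_2=C_0(K+2)+3,\qquad\theta=\min\Big\{\frac{\theta_1}{C_2K^2},\ \frac1{2K^4C_1^2\lambda}\Big\}.$$
Choose $r_0\in(0,\theta]$ and $\delta^\star\in(0,\Delta_w/8]$ such that

$$\beta(r_0,0)+\gamma(8\delta^\star)<\theta/(2K).\tag{9}$$

*Construction.* Given $q\ne q'$, let $r=\min\{d/K,r_0\}$ and take $\mathbf u,\mathbf u'$ from Assumption 4. Apply Assumption 5 to $q$, $\mathbf u$ and
$$e=\big(\xi_L(q,\mathbf u')-\xi_L(q,\mathbf u)\big)/r.$$
Let $S$ be the least nonnegative integer with $r\rho^S\ge\theta$. Then
$$\theta\le r\rho^S\le K\theta.$$
Append the first $S$ inputs of the continuation to both words, keeping their names. They have length $T=L+S$, and the length bound follows from $r\ge d\min\{1/K,r_0/D\}$. We show that one of the two words satisfies (a) and that both satisfy (b).

*Part (a).* Put $e_k=\xi_{L+k}(q,\mathbf u')-\bar x_k$. Since $r\rho^S\le\theta_1$, Lemma 2 gives $|e_k|\le C_1r\rho^k$. Both trajectories have the same parameter and no noise, so $|e_{k+1}-J_ke_k|\le K|e_k|^2$. Therefore

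$$|e_S|\ge\frac{r\rho^S}K-K^2C_1^2\lambda(r\rho^S)^2\ge\frac\theta{2K}.\tag{10}$$

Suppose that $|\eta_k(q,\mathbf u')-\eta_k(q,\mathbf u)|\le8\delta^\star$ for $L\le k\le T$. Start the observer for $q$ at time $L$ in $\xi_L(q,\mathbf u')$, and feed it the common inputs and the outputs $\eta_k(q,\mathbf u')$. By (3), it reproduces $\xi_k(q,\mathbf u')$ exactly. The same data are also measurements of $\xi_k(q,\mathbf u)$ with sensor noise at most $8\delta^\star$. A second application of (3) gives $|e_S|\le\beta(r_0,0)+\gamma(8\delta^\star)$, which contradicts (9) and (10).

So the two outputs of model $q$ differ by more than $8\delta^\star$ at some time in $[L,T]$. The two outputs of model $q'$ coincide on that interval. By the triangle inequality, one of the words satisfies (a).

*Part (b).* Let $\mathbf u^\ast$ be either word, and let $\varepsilon\le c_0d$ be the sum in the hypothesis of (b). If $r=r_0$, then $T$ is bounded by a constant. Lipschitz continuity then bounds the output difference by $C\varepsilon\le Cc_0D$.

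Otherwise $r=d/K$. We have
$$|\xi_L(\bar q,\mathbf u^\ast)-\bar x_0|\le C_0(K+1)d+r,\qquad|x_{l+L}-\xi_L(\bar q,\mathbf u^\ast)|\le C_0\varepsilon,$$
and $|p-q|+\|v\|\le2d$. Consider the last $S$ steps of the plant and of the model $\bar q$. For both, the left side of (8) is at most $C_2d\rho^S\le C_2K^2\theta\le\theta_1$, so both are neighbors. By Lemma 2, their states differ by at most
$$C_1(C_0+1)\varepsilon\rho^S\le C_1(C_0+1)K^2\theta\,c_0.$$
During the first $L$ steps they differ by at most $C_0Dc_0$.

In both cases the output difference is at most $Cc_0$, with $C$ independent of $c_0$, $q$ and $q'$. A sufficiently small $c_0$ gives (b). ∎

*Proof of Theorem 1.* There are fewer than $N^2$ tests, and each test or rest takes at most $C(1+\log(D/\nu))$ steps. This gives the duration.

Let $\hat p_i$ be a sample nearest to $p$. At the start $l$ of any test involving $i$, Assumption 3 gives
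$$|x_l-x^\circ(\hat p_i)|+|p-\hat p_i|+\|v\|\le(3K+2)c_1\nu=c_0\nu/2.$$
The tested samples are more than $\nu/2$ apart, so Lemma 1(b) applies. Since $\|w\|\le\delta^\star$, we get $|\hat y_{i,k}-y_k|\le2\delta^\star$ throughout these tests. Hence $\mu_i\le2\delta^\star$.

If $|\hat p_j-\hat p_i|>\nu/2$, the pair $\{i,j\}$ is tested. By Lemma 1(a), at some instant of that test
$$|\hat y_{j,k}-y_k|\ge|\hat y_{j,k}-\hat y_{i,k}|-|\hat y_{i,k}-y_k|>2\delta^\star.$$
Thus $j$ is not selected, and $|\hat p_\pi-p|\le\nu/2+c_1\nu\le\nu$. ∎

*Proof of Theorem 2.* Let $m^\ast\in\mathbb N\cup\{\infty\}$ be the supremum of $\{0\}\cup\{m:\|v\|\le c_1\Delta_m\}$. We claim that $|\hat p^m-p|\le\Delta_m$ for $m\le m^\ast$. This holds for $m=0$. If it holds for some $m<m^\ast$, then $p\in\mathbb P_m$, so by maximality some sample is within $c_1\Delta_{m+1}$ of $p$. Theorem 1 gives the claim for $m+1$.

For every $j$ we have $\hat p^{j+1}\in\mathbb P_j$, so $|\hat p^{j+1}-\hat p^j|\le\Delta_j$. If $m^\ast$ is finite, then $\|v\|>c_1\alpha\Delta_{m^\ast}$, and for $m>m^\ast$
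$$|\hat p^m-p|\le\frac{2\Delta_{m^\ast}}{1-\alpha}\le\frac{2\|v\|}{c_1\alpha(1-\alpha)}.$$
Hence $|\hat p^m-p|\le\alpha^mD+C\|v\|$ for all $m$. Stage $m$ takes at most $C(m+1)$ steps, so $k_{m+1}\le C(m+1)^2$. This proves (5).

Put $g=\gamma((C+1)\|v\|+\|w\|)$, with $C$ from (5). The stage lengths tend to infinity because $T^\circ$ does, and each stage starts with the observer state in $\mathbb X$. By (3), the state errors at the ends of the stages have limit superior at most $g$. Projection onto $\mathbb X$ does not increase them. Applying (3) within each stage now gives $\limsup_k|\hat x_k-x_k|\le\beta(g,0)+g$, which proves (6). ∎

*Proof of Theorem 3.* By compactness and Assumption 6(a), $|A(p)^k|\le C\sigma^k$ on $\mathbb P$ for some $\sigma\in(0,1)$. Since $\phi$ is bounded, Assumption 1 holds for any choice of the bounds.

**Part (i).** Let $\varrho(p)<1$. There is a norm in which $A(p)$ and $A(p)+\ell G(p)H$ are strict contractions. By convexity, so is $A(p)+sG(p)H$, uniformly in $s\in[0,\ell]$. Start the plants $p$ and $q$ at zero, with the same input and $v=0$. Their state difference obeys
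$$e_{k+1}=\big(A(p)+s_kG(p)H\big)e_k+g_k,\qquad s_k\in[0,\ell],\quad|g_k|\le C|q-p|.$$
Thus $|He_k|\le C_3|q-p|$ for all $k$ and all inputs, for some $C_3>0$.

For small $\delta$, convexity of $\mathbb P$ provides $q\in\mathbb P$ with $|q-p|=\delta/C_3$. Run any scheme on the noise-free plant $q$. The plant $p$ produces the same data under a sensor noise of size at most $\delta$. In one of these two cases the asymptotic error is at least $|q-p|/2$. Hence $E(\delta)\ge\delta/(2C_3)$.

**Part (ii).** We verify Assumptions 2–5. The inputs and rest states constructed below are bounded independently of $\Delta_u$ and $\Delta_x$. We take $\Delta_u$ and $\Delta_x$ large enough to contain them, and fix $\mathbb X$ and $K$ afterwards. Write $z_k=Hx_k$, and choose $z^\ast\in(-1,1)$ with $\phi'(z^\ast)=\ell$.

*Step 1: Assumption 2.* Use the observer $\hat x_{k+1}=A(q)\hat x_k+G(q)\phi(y_k)+B(q)u_k$. Its error evolves under $A(q)$ with a forcing bounded by $C(|q-p|+\|v\|+\|w\|)$. This gives (3).

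*Step 2: Assumption 3.* Under a constant input $u^\circ$, the signal $z_k$ is the sum of $W(1)u^\circ$, an exponentially decaying transient, and a term bounded by $C_4(\sup|\phi|+\Delta_v)$. The constant $C_4$ depends only on the matrices. By Assumption 6(c), $W(1)$ has constant sign on $\mathbb P$ and is bounded away from zero.

Choose $u^\circ$ with $W(1)u^\circ\ge C_4(\sup|\phi|+\Delta_v)+3$ on $\mathbb P$. From any bounded set of states, we then have $z_k\ge2$ after a bounded number of steps. From that time on the dynamics are affine. Assumption 3 follows with
$$x^\circ=(I-A)^{-1}\big(G\phi(1)+Bu^\circ\big),\qquad Hx^\circ\ge2.$$

*Step 3: Assumption 4.* The coefficient $HA^{\tau-1}B$ has constant sign on $\mathbb P$. Changing the signs of $u$, $v$ and $B$ if necessary, we take it to be positive. Starting from $x^\circ$ without noise, $z_k=Hx^\circ$ for $k<\tau$. Moreover, $z_{j+\tau}$ equals $HA^{\tau-1}Bu_j$ plus a term that is bounded once $u_0,\dots,u_{j-1}$ are.

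We can therefore choose compact intervals $I_0,\dots,I_{2n-1}$, one after another, so that the following hold for all parameters and all inputs $u_j\in I_j$.

- For $j<n-1$, the interval $I_j$ has length one and $z_{j+\tau}\ge1$.
- $I_{n-1}=[-M,M]$ with $M>1$. We have $z_{n-1+\tau}\le-1$ when $u_{n-1}\le1-M$, and $z_{n-1+\tau}\ge1$ when $u_{n-1}\ge M-1$.
- For $j\ge n$, the interval $I_j$ has a length $\Lambda$ specified below, and $z_{j+\tau}\ge1$.

Put $L=2n$, $\mathbb W=\prod_{j<2n}I_j$ and $\mathbb I=\prod_{j<n}I_j$. Split a word in $\mathbb W$ as $(a,u^+)$ with $a\in\mathbb I$. Only $z_{n-1+\tau}$ can leave the upper saturation region. With $\psi=\phi-\phi(-1)$ and $R=[A^{n-1}B\ \cdots\ B]$, we obtain

$$\xi_L(q,(a,u^+))=\chi_q+R_q\big(u^++\Theta_q(a)\big),\qquad\Theta_q(a)=Q_qa+g_q\psi(Z_q(a)).\tag{11}$$

Here subscripts indicate the parameter, $\chi_q$ does not depend on the word, and
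$$Q=R^{-1}A^nR,\qquad g=R^{-1}A^{n-\tau}G.$$
The function $Z_q(a)=z_{n-1+\tau}$ is affine, with gradient
$$b=(HA^{n+\tau-2}B,\dots,HA^{\tau-1}B).$$
Since $\Theta_q$ does not involve the last $n$ intervals, we may set $\Lambda=4\max_{q\in\mathbb P,\,a\in\mathbb I}|\Theta_q(a)|$.

Fix $q,q'$, and put $\Psi=\Theta_q-\Theta_{q'}$ and $\varepsilon=\max_{a,a'\in\mathbb I}|\Psi(a)-\Psi(a')|$. We claim that

$$|q-q'|\le C\varepsilon.\tag{12}$$

On the unit cube in $\mathbb I$ where $u_{n-1}\le1-M$, we have $\Psi(a)=(Q_q-Q_{q'})a$. Thus $|Q_q-Q_{q'}|\le C\varepsilon$. It follows that $|\Psi|\le C\varepsilon$ on this cube, hence on $\mathbb I$, and so
$$|g_q\psi(Z_q(a))-g_{q'}\psi(Z_{q'}(a))|\le C\varepsilon,\qquad a\in\mathbb I.$$
Taking $u_{n-1}=M$ gives $|g_q-g_{q'}|\le C\varepsilon$. Because $A$ is invertible and $G\ne0$, the norm $|g_q|$ is bounded away from zero. Hence $|\phi(Z_q)-\phi(Z_{q'})|\le C\varepsilon$ on $\mathbb I$.

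Choose $\varepsilon_0>0$ such that $\phi'\ge\ell/2$ within distance $2\varepsilon_0$ of $z^\ast$. Put the first $n-1$ inputs at the midpoints of their intervals, and choose $u_{n-1}\in[1-M,M-1]$ with $Z_q=z^\ast$. This point is the center of a ball in $\mathbb I$, of radius independent of $q$, on which $|Z_q-z^\ast|\le\varepsilon_0$. On that ball, monotonicity of $\phi$ and uniform boundedness of $Z_q,Z_{q'}$ give
$$|\phi(Z_q)-\phi(Z_{q'})|\ge\tfrac\ell2\min\{|Z_q-Z_{q'}|,\varepsilon_0\}\ge c|Z_q-Z_{q'}|.$$
Since $Z_q-Z_{q'}$ is affine, $|b_q-b_{q'}|\le C\varepsilon$.

The triple $(Q,g,b)$ determines the plant in the basis $R$:

- $\tilde A=R^{-1}AR$ is a companion matrix whose first column is the last column of $Q$.
- $R^{-1}B$ is the last unit vector.
- The entries of $HR$ are zeros or entries of $b$.
- $R^{-1}G=\tilde A^{\tau-n}g$.

All these matrices, and $\tilde A^{-1}$, are bounded on $\mathbb P$. So the Markov parameters in Assumption 6(d) differ between $q$ and $q'$ by at most $C\varepsilon$, which proves (12).

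Finally, let $a^0,a^1$ attain $\varepsilon$, let $a^t=(1-t)a^0+ta^1$, and let $\bar u$ be the center of $\prod_{j\ge n}I_j$. By the choice of $\Lambda$, the words
$$\mathbf u^t=\big(a^t,\ \bar u+\Theta_{q'}(a^0)-\Theta_{q'}(a^t)\big),\qquad t\in[0,1],$$
belong to $\mathbb W$. By (11), $\xi_L(q',\mathbf u^t)$ does not depend on $t$, whereas
$$\xi_L(q,\mathbf u^t)-\xi_L(q,\mathbf u^0)=R_q\big(\Psi(a^t)-\Psi(a^0)\big).$$
By (12), the norm of this vector moves continuously from zero to at least $c|q-q'|$. Assumption 4 follows.

*Step 4: extremal norms.* A subspace invariant under $A$ and $A+\ell GH$ either lies in $\ker H$ or contains $G$. By Assumption 6(b), it is $\{0\}$ or $\mathbb R^n$.

Barabanov's theorem [12], [13] applies to any compact set $\mathcal M$ of matrices with no common invariant subspace other than these two. It provides a norm $|\cdot|_\ast$ such that $\max_{M\in\mathcal M}|Me|_\ast=\varrho|e|_\ast$ for all $e$, where $\varrho$ is the joint spectral radius of $\mathcal M$. Let $|\cdot|_q$ be such a norm for $\mathcal M=\{A(q),A(q)+\ell G(q)H\}$.

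After scaling, these norms are equivalent to $|\cdot|$ uniformly in $q$; compare [14]. Indeed, for any unit vector $e$, the products of length at most $n-1$ (including the empty product) applied to $e$ span $\mathbb R^n$. By compactness of $\mathbb P$ and of the unit sphere, every unit vector $e'$ is a combination of these vectors with uniformly bounded coefficients. Thus $|e'|_q\le C|e|_q$.

Measuring the matrices for $p$ in the norm $|\cdot|_q$ gives $\varrho(p)\le\varrho(q)+C|p-q|$. So $\varrho$ is continuous, and $\rho_0=\min_{\mathbb P}\varrho>1$.

*Step 5: Assumption 5.* Fix $q$. We first realize arbitrary switching with bounded inputs. By Assumptions 6(a) and 6(c) and compactness,
$$\begin{bmatrix}\zeta I-A&-B\\H&0\end{bmatrix}$$
has a uniformly bounded inverse on a fixed annulus around the unit circle. The Laurent coefficients of this inverse therefore decay exponentially, uniformly in $q$.

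Take any two-sided sequence $z_k\in\{Hx^\circ,z^\ast\}$ with $z_k=Hx^\circ$ for $k<0$. Convolve those coefficients with
$$\big(G(\phi(z_k)-\phi(1)),\ z_k-Hx^\circ\big),$$
and call the result $(x^\sharp_k-x^\circ,\ u^\sharp_k-u^\circ)$. Then $Hx^\sharp_k=z_k$, and $(x^\sharp,u^\sharp)$ satisfies the noise-free equation (7). It is bounded, and $x^\sharp_k\to x^\circ$ as $k\to-\infty$, both uniformly in $q$ and in the sequence. Its Jacobians equal $A$ for $k<0$. For $k\ge0$ they form any prescribed sequence in $\{A,A+\ell GH\}$.

Now continue a word $\mathbf u\in\mathbb W$ in three phases.

1. Apply $u^\circ$ for $T_0$ steps.
2. Steer the state to $x^\sharp_{-T_1}$ in $n$ steps.
3. Apply $u^\sharp_{-T_1},u^\sharp_{-T_1+1},\dots$

For fixed, sufficiently large $T_0$ and $T_1$, both endpoints of the second phase are as close to $x^\circ$ as we wish. By controllability of $(A,B)$, that phase can then be carried out with inputs near $u^\circ$ and with $z\ge1$ throughout.

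The product $\Pi$ of the first $T_0+n+T_1$ Jacobians does not depend on the switching sequence, because its last $n+T_1$ factors equal $A$. By Assumption 6(a), $\Pi$ and $\Pi^{-1}$ are uniformly bounded. Given $e$, choose the switching sequence so that the $|\cdot|_q$-norm of the image of $\Pi e$ grows by exactly $\varrho(q)$ at each step. No vector grows faster in that norm. By Step 4, both estimates of Assumption 5 hold with $\rho=\varrho(q)$ and a uniform $K$. ∎
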